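\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\br}[1]{\langle #1\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{On Driftless Systems that are Flat by Pure Prolongation for Every Linear Choice of the Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential flatness does not depend on the choice of the inputs. Flatness by pure prolongation does: an arbitrarily small constant mixing of the input channels may destroy it. We ask which driftless systems are immune to this.

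We answer this question, near generic points, for smooth bracket generating systems with $m$ independent inputs and $n\ge m+2$ states. Such a system is flat by pure prolongation either in every linear basis of the inputs or in almost none, and two Lie bracket identities decide which. We then determine the solutions of these identities. With $2m$ states or more, they are the quotients of just two systems, Brockett's integrator and a projective transform of it. With $2m-1$ states there is an infinite dimensional family, given by the non planar hypersurfaces of $\R^{m+1}$.
\end{abstract}

\section{Introduction}

A controllable linear system can be put in Brunovsk\'y form, whatever basis is used in its input space. The nonlinear systems that reach this form by static feedback were characterized in \cite{JR,HSM}. Dynamic feedback linearization \cite{CLM89,CLM91} and differential flatness \cite{FLMR} enlarge this class. For driftless systems, flatness is understood when there are two inputs \cite{MR94}, and when there are $m$ inputs and $m+2$ states \cite{MR95}. None of these properties is affected by an invertible change of the inputs.

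The simplest dynamic feedback is a pure prolongation, which places a chain of integrators in front of each input. Bounds on the lengths of the chains are given in \cite{ST,FF}, and necessary and sufficient conditions, with an algorithm, in \cite{L}. Driftless systems with two inputs are treated in \cite{FFA}. Recently, L\'evine and Franch \cite{LF} gave bracket conditions under which a driftless system with $m$ inputs and $2m$ or $2m-1$ states is flat by pure prolongation. Their conditions single out some of the input vector fields, and in general they are lost when the inputs are mixed. Other works \cite{GKS,NRL,HGS} exploit this dependence, and look for a favorable input transformation before prolonging.

Here we ask the opposite question: \emph{which driftless systems are flat by pure prolongation however their inputs are linearly mixed?} To our knowledge it has not been considered before. Controllable systems with $m+1$ states are always flat by pure prolongation (see \cite[Section 2]{LF}), so the question concerns $n\ge m+2$ states. For smooth bracket generating systems with independent input vector fields, and near generic points, we prove the following.
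\begin{itemize}
\item The property holds in every input basis or in almost none. The first case is characterized by two identities, involving brackets of length at most four and no prolongation order (Theorem \ref{criterion}).
\item The systems satisfying these identities form three explicit families (Theorem \ref{classif}).
\item The two dimensions studied in \cite{LF} lie on opposite sides of a threshold. For $n\ge 2m$ the solutions depend on finitely many constants. For $n=2m-1$ they depend on an arbitrary function of $m$ variables (Proposition \ref{moduli}).
\end{itemize}
The prolongations needed can be longer than those of \cite{LF}. We compute them exactly for two classes of models (Proposition \ref{orders}). One of the models shows that a condition stated as necessary in \cite[Theorem 3]{LF} is not necessary.

Section \ref{background} contains the background. Section \ref{main} states the criterion, whose proof is in the appendix, and presents the case of three inputs and six states. Section \ref{general} gives the classification for any number of inputs, and Section \ref{concl} concludes.

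\section{Mathematical Background}\label{background}

We consider a smooth driftless system on an $n$-dimensional manifold $X$,
\begin{equation}\label{sys}
\dot x=g_u(x)\triangleq\sum_{i=1}^m u_ig_i(x),\qquad u\in V\triangleq\R^m,\quad m<n .
\end{equation}
Throughout, $g_1,\dots,g_m$ are independent at each point and their iterated Lie brackets span $TX$. Braces denote the distribution spanned by a family of vector fields, and $gh$ is the derivative of a function $h$ along a vector field $g$. For constant vectors $u,v\in V$ we set
\[
Z_{uv}\triangleq[g_u,g_v],\quad D_0\triangleq\{g_1,\dots,g_m\},\quad \cZ\triangleq\{Z_{uv}\mid u,v\in V\},\quad D_1\triangleq D_0+\cZ ,
\]
and we denote by $\bar Z_{uv}$ the class of $Z_{uv}$ modulo $D_0$. Arguments of linear and bilinear maps on $V$ are written as subscripts, and an omitted argument is free. Thus $Z_v$ is the map $u\mapsto Z_{vu}$. Vectors of $V$ are called generic when they avoid a proper algebraic subset.

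An \emph{input basis} is a basis $e=(e_1,\dots,e_m)$ of $V$. In this basis the inputs are the coordinates $u_i$ of $u=\sum u_ie_i$, and the input vector fields are the $g_{e_i}$. The pure prolongation of order $\bj=(j_1,\dots,j_m)$ adds $j_i$ integrators to the input $u_i$.

\begin{definition}
The order $\bj$ \emph{linearizes} \eqref{sys} at $x\in X$, in the basis $e$, if the prolonged system is static feedback linearizable near some point lying over $x$. The system is \emph{flat by pure prolongation}, or \emph{P$^2$-flat}, in the basis $e$ if the states at which some order linearizes it are dense in $X$.
\end{definition}

One may always assume $\min j_i=0$ (\cite{ST}, \cite[Lemma 4.4]{L}). For a vector field $\zeta$ on $X$ depending on the parameters $u_i^{(r)}$, let
\[
\nabla\zeta\triangleq[g_u,\zeta]+\sum_{i,r}u_i^{(r+1)}\frac{\partial\zeta}{\partial u_i^{(r)}},
\qquad
E_k\triangleq\{\nabla^lg_{e_i}\mid l\ge0,\ l+j_i\le k\}.
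\]
We regard $E_k$ as a distribution on the manifold with coordinates $x$ and $u_i^{(r)}$, $0\le r\le j_i$, by setting the higher derivatives to zero. We use the following form of \cite[Theorem 4.1]{L}, which is also Theorem 2 of \cite{LF}.

\begin{thm}\label{levine}
The order $\bj$ linearizes \eqref{sys} at $x$ if, and only if, near some point over $x$:
\begin{itemize}
\item[(L1)] every $E_k$ has constant rank and is involutive;
\item[(L2)] $E_k$ is invariant by $\partial/\partial u_i^{(r)}$ whenever $r+k+1\ge j_i$;
\item[(L3)] $E_k=TX$ for large $k$.
\end{itemize}
\end{thm}

Indeed, the distribution of index $k+1$ in the test of \cite{JR,HSM} is the direct sum of $E_k$ and of the coordinate fields listed in (L2).

As an illustration, take $g_1=\partial_{x_1}+x_2\partial_{x_3}+x_3\partial_{x_4}$ and $g_2=\partial_{x_2}$ on $\R^4$. The order $(2,0)$ linearizes this chained system. In an arbitrary basis, if $g_v$ is not prolonged, then at generic points $E_1$ is $\{g_v,\partial_{x_3}\}$ or $\{g_1,g_2,\partial_{x_3}\}$. It can be involutive only if $g_v$ is a multiple of $g_2$. Replacing $g_2$ by $g_2+\varepsilon g_1$, $\varepsilon\ne0$, thus destroys P$^2$-flatness.

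We shall also need some linear algebra. Given a skew bilinear map $Z$ from $V$ to a vector space, and $\xi\in V^*$, we write
\begin{equation}\label{angle}
\br{\xi}\triangleq\xi_vZ_{uw}-\xi_uZ_{vw}+\xi_wZ_{vu},
\end{equation}
the vectors $u,v,w$ being understood. A nonzero $\xi$ is a \emph{divisor} of $Z$ if $\br\xi=0$ for all $u,v,w$. Equivalently, $Z_{uw}=\xi_uY_w-\xi_wY_u$ for some linear map $Y$.

\begin{lem}\label{linalg}
Assume that the values of $Z$ span a space of dimension $d\ge2$.
\begin{enumerate}
\item[(a)] $Z_v$ has rank at least $2$ for generic $v$.
\item[(b)] If $Z_v$ has rank at least $2$ and $\br\xi=0$ for all $u,w$, then $\xi$ is zero or a divisor. Any two divisors are proportional.
\item[(c)] If $Z_{vu}\wedge Z_{vw}\wedge Z_{uw}=0$ identically, then $d=2$ or $Z$ has a divisor.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Otherwise every $Z_v$ has rank at most $1$. For generic vectors, $Z_{vu}$, $Z_{vw}$ and $Z_{pw}$ are then nonzero and proportional, so $d=1$.

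(b) If $\xi_v=0$, then $\xi_uZ_{vw}=\xi_wZ_{vu}$, and the rank assumption gives $\xi=0$. If $\xi_v\neq0$, take $Y=Z_v/\xi_v$. In particular, a divisor is determined by its value at $v$.

(c) We use the following fact about linear maps $A,B$:
\begin{equation}\label{lld}
\text{if rank}\,A\ge2\text{ and }Au\wedge Bu=0\text{ for all }u,\text{ then }B\text{ is a multiple of }A.
\end{equation}
It follows by comparing the ratios at $u$, $w$ and $u+w$ when $Au\wedge Aw\ne0$.

Fix $v$ such that $Y=Z_v$ has rank at least $2$. For generic $u,w$ we have $Z_{uw}\in\spn(Y_u,Y_w)$, so $Y$ has rank $d$. Let $d\ge3$. When $Y_u\ne0$, we apply \eqref{lld} modulo $Y_u$ and get a number $\ell(u)$ with $Z_{uw}-\ell(u)Y_w\in\R Y_u$ for all $w$. By skew symmetry, $Z_{uw}=\ell(u)Y_w-\ell(w)Y_u$ whenever $Y_u\wedge Y_w\neq0$. Fixing $w$, we see that $\ell$ agrees with a linear form for generic $u$. This form is a divisor.
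\end{proof}

\section{Linearization by pure prolongations in every input basis}\label{main}

\begin{thm}\label{criterion}
Let $n\ge m+2$. The following statements are equivalent.
\begin{enumerate}
\item System \eqref{sys} is P$^2$-flat in every input basis.
\item The input bases in which it is P$^2$-flat form a set that is not Lebesgue negligible.
\item For all constant $u,v,w\in V$, we have on $X$
\begin{align}
[g_v,Z_{vu}]\wedge Z_{vu}&=0,\tag{C1}\\
[Z_{vu},Z_{vw}]\wedge Z_{vu}\wedge Z_{vw}&=0.\tag{C2}
\end{align}
\end{enumerate}
In this case, in every basis, the order $j_i=2n(i-1)$ linearizes the system at all the states of an open dense set.
\end{thm}

The proof is deferred to the appendix. Conditions (C1) and (C2) are polynomial in $u,v,w$, so they amount to finitely many identities on $X$. If the mixing of the inputs may depend on the state, only the known case remains.

\begin{cor}
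System \eqref{sys} is P$^2$-flat after every smooth invertible feedback $u=b(x)\tilde u$ if, and only if, $n=m+1$.
\end{cor}

\begin{proof}
Let $n=m+1$. Near a generic state some $[g_i,g_k]$ is not in $D_0$. Taking $j_i=0$ and the other orders equal to $1$ gives $E_0=\{g_i\}$ and $E_1=TX$ for generic inputs.

Let $n\ge m+2$, and choose $x_0,u,v$ with $Z_{vu}(x_0)\notin D_0$. Multiply all the $g_i$ by a positive function $h$ such that $h=1$, $dh=0$ and $g_vg_vh\ne0$ at $x_0$. At this point $Z_{vu}$ is unchanged, while $[g_v,Z_{vu}]$ changes by $(g_vg_vh)g_u-(g_vg_uh)g_v$. Hence (C1) cannot hold for both systems.
\end{proof}

\subsection{The structure equations}

The next two lemmas are used both in the classification and in the appendix. Part (a) of the first one is the classical argument for Lie algebras satisfying the second Engel identity \cite{Higgins}.

\begin{lem}\label{structure}
Let $n\ge m+2$, and restrict to an open set on which $D_1$ has constant rank.
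\begin{enumerate}
\item[(a)] If $[g_v,Z_{vu}]\in D_1$ for all $u,v$, then $D_1=TX$. Hence $m\ge3$, and Lemma \ref{linalg} applies to $\bar Z$ and to $Z$ at each point.
\item[(b)] If $[g_v,Z_{vu}]\wedge Z_{vu}\wedge g_v=0$ for all $u,v$, then (a) applies, and there are unique smooth maps $\alpha$ and $\beta$, with values in $V^*$ and $\Lambda^2V^*$, such that
\begin{equation}\label{S}
[g_p,Z_{vw}]=2\alpha_pZ_{vw}+\alpha_vZ_{pw}+\alpha_wZ_{vp}+\beta_{pw}g_v+\beta_{vp}g_w+2\beta_{vw}g_p .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(a) Modulo $D_1$, the trilinear map $[g_p,Z_{vw}]$ is alternating. Its cyclic sum is zero by the Jacobi identity, so it vanishes. Thus $D_1$ is invariant by all the $g_p$, and equals $TX$.

(b) We have $\bar Z\neq0$, since $D_0$ is not involutive on any open set. So $g_v\wedge Z_{vu}\ne0$ for generic $u,v$, and (a) applies. Fix a point. For generic $v$, \eqref{lld} applied modulo $g_v$ gives
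\begin{equation}\label{diag}
[g_v,Z_{vu}]=3\alpha(v)Z_{vu}+3\beta(v,u)g_v .
\end{equation}
The function $\alpha$ is rational and homogeneous of degree one. Reducing modulo $D_0$, we see that its product with each matrix entry of $\bar Z_v$ is a polynomial. These entries are linear forms in $v$, and two of them are independent. Hence $\alpha$ is linear. Then $\beta(v,u)v$ is polynomial, so $\beta$ is bilinear, and $\beta(v,v)=0$. The pair $(\alpha,\beta)$ is the unique solution of a linear system with smooth coefficients, so it is smooth.

Both sides of \eqref{S} are skew in $(v,w)$, have zero cyclic sum, and agree for $p=v$. As in (a), their difference vanishes.
\end{proof}

By \eqref{diag}, condition (C1) means $\beta=0$, that is,
\begin{equation}\label{S0}
[g_p,Z_{vw}]=2\alpha_pZ_{vw}+\alpha_vZ_{pw}+\alpha_wZ_{vp}.
\end{equation}
From now on $\equiv$ denotes equality modulo $g_v$, and $R\triangleq\beta_{vu}g_w-\beta_{vw}g_u$.

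\begin{lem}\label{ident}
In the situation of Lemma \ref{structure}(b), there is a symmetric form $Q$, depending smoothly on $x$, such that
\begin{gather}
g_v\alpha_u=\alpha_v\alpha_u+Q_{vu}-\beta_{vu},\qquad g_v\beta_{vu}=3\alpha_v\beta_{vu},\qquad Z_{vu}\beta_{vu}=-6\beta_{vu}^2,\label{da}\\
[Z_{vu},Z_{vw}]\equiv\br{Q_v+4\beta_v}-\alpha_vR.\label{ZZ}
\end{gather}
For every smooth $V^*$-valued function $\xi$,
\begin{equation}\label{dxi}
[g_v,\br\xi]\equiv\br{g_v\xi+3\alpha_v\xi-\xi_v\alpha}-\xi_vR,\qquad [g_v,R]=3\alpha_vR-\br{\beta_v}.
\end{equation}
If $\beta=0$, these congruences are equalities.
\end{lem}

\begin{proof}
Expanding $0=[Z_{vu},Z_{vu}]=[g_v,[g_u,Z_{vu}]]-[g_u,[g_v,Z_{vu}]]$ by \eqref{S} gives
\[
(g_v\alpha_u-g_u\alpha_v+2\beta_{vu})Z_{vu}+(g_v\beta_{vu}-3\alpha_v\beta_{vu})g_u-(g_u\beta_{vu}-3\alpha_u\beta_{vu})g_v=0 .
\]
The three vectors are independent for generic $u,v$. This proves the first two formulas of \eqref{da}. The third follows from $Z_{vu}\beta_{vu}=3(g_v\alpha_u-g_u\alpha_v)\beta_{vu}$.

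Formulas \eqref{dxi} follow from \eqref{diag}, \eqref{da} and
\[
[g_v,Z_{uw}]\equiv2\alpha_vZ_{uw}+\alpha_uZ_{vw}-\alpha_wZ_{vu}-R .
\]
Finally, expanding $[Z_{vu},Z_{vw}]=[g_v,[g_u,Z_{vw}]]-[g_u,[g_v,Z_{vw}]]$ in the same way gives
\begin{align*}
[Z_{vu},Z_{vw}]\equiv{}&(g_v\alpha_v-\alpha_v^2)Z_{uw}+(2g_v\alpha_u-3g_u\alpha_v+\alpha_u\alpha_v+\beta_{vu})Z_{vw}\\
&+(g_v\alpha_w-\alpha_v\alpha_w+5\beta_{vw})Z_{vu}-\alpha_vR ,
\end{align*}
which is \eqref{ZZ} by \eqref{da}. No multiple of $g_v$ is discarded when $\beta=0$.
\end{proof}

In particular, when \eqref{S0} holds, (C2) says that at each point
\begin{equation}\label{dicho}
Q=0\qquad\text{or}\qquad Z_{vu}\wedge Z_{vw}\wedge Z_{uw}=0\ \text{ for all }u,v,w.
\end{equation}

\subsection{Driftless systems with 3 inputs and 6 states}

The following case of the classification is the simplest to state. It is proved in Section \ref{threshold}.

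\begin{thm}\label{36}
A system \eqref{sys} with $3$ inputs and $6$ states is P$^2$-flat in every input basis if, and only if, near each point of an open dense set, a diffeomorphism and a constant linear change of the inputs bring it to
\begin{equation}\label{two}
\dot s=u,\qquad \dot z=\frac{s\times u}{(1+\varepsilon s_1)^2},\qquad s,z\in\R^3,
\end{equation}
with $\varepsilon=0$ or $\varepsilon=1$. These two systems are not equivalent under such transformations.
\end{thm}

{\bf Remark:} For $\varepsilon=0$, $\bj=(0,3,4)$ and generic inputs, we find
\begin{gather*}
E_1=\{g_1,\,u_2[g_1,g_2]+u_3[g_1,g_3]\},\qquad E_2=\{g_1,[g_1,g_2],[g_1,g_3]\},\\
E_3=E_2+\{g_2\},\qquad E_4=TX,
\end{gather*}
and (L1)--(L3) hold. Here $D_0$ has no involutive subdistribution of rank $2$, and $\{g_1,g_2,[g_2,g_1],[g_3,g_1]\}$ has rank $4$ for every ordering of the inputs. Item 2 of \cite[Theorem 3]{LF} requires this rank to be $3$, so that condition is not necessary for P$^2$-flatness. The reason is that $E_1$ is allowed to depend on $u_2,u_3$ as soon as $j_2,j_3\ge3$.

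\subsection{Example}

The five-state example of \cite[Section 3.3]{LF} has
\[
g_1=-\tfrac12\partial_{x_1}+\partial_{x_3},\quad g_2=-\tfrac12\partial_{x_2}+\partial_{x_4},\quad g_3=-\tfrac12x_2\partial_{x_1}+\tfrac12x_1\partial_{x_2}+\partial_{x_5}.
\]
One integrator on $u_3$ linearizes it. However, $[g_3,g_1]=\frac14\partial_{x_2}$ and $[g_3,[g_3,g_1]]=\frac18\partial_{x_1}$, so (C1) fails. This system is P$^2$-flat in almost no input basis.

The chained system
\begin{equation}\label{chained}
\dot s_i=u_i\quad(1\le i\le m),\qquad \dot y_i=s_iu_m\quad(1\le i<m)
\end{equation}
has $2m-1$ states, and it too is linearized by one integrator, on $u_m$. Its brackets of length three vanish, so it is P$^2$-flat in every basis. Yet, for $m\ge3$, Proposition \ref{orders} will show that in almost every basis it needs $(m-1)(2m-3)$ integrators.

\section{Classification of Driftless Systems with $m$ Inputs}\label{general}

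We call \eqref{sys} a \emph{quotient} of a system $\tilde g_u$ on $\tilde X$ if some submersion from an open subset of $\tilde X$ onto $X$ sends $\tilde g_u$ to $g_u$ for every $u\in V$. Conditions (C1) and (C2) pass to quotients. We set $\hat V\triangleq\R e_0\oplus V$ and, for $s\in V$, $\hat s\triangleq e_0+s$.

\subsection{Three families of models}\label{models}

\paragraph{The systems $\cB_\lambda$.} Let $\lambda\in V^*$ and $\phi(s)=1+\lambda(s)$. The system $\cB_\lambda$ is
\[
\dot s=u,\qquad\dot z=\frac{s\wedge u}{\phi(s)^2},\qquad (s,z)\in V\times\Lambda^2V,\quad\phi(s)>0 .
\]
For $\lambda=0$ it is Brockett's integrator \cite{Brockett}. In general $\dot z=\sigma\wedge\dot\sigma$, where $\sigma=s/\phi(s)$ is a projective image of $s$. All the $\cB_\lambda$ with $\lambda\ne0$ are linearly equivalent. With $\alpha=-\lambda/\phi$, we have
\begin{equation}\label{ZB}
Z_{vu}=2\phi^{-2}\big((v+\alpha_vs)\wedge(u+\alpha_us)\big)\cdot\partial_z .
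\end{equation}
Since $g_p(v+\alpha_vs)=\alpha_v(p+\alpha_ps)$, equation \eqref{S0} holds. The $Z_{vu}$ commute, so (C2) holds too. The $g_i$ and the $[g_i,g_k]$, $i<k$, form a frame.

\paragraph{The systems $\cH_M$.} Let $M\subset\hat V$ be a hypersurface with regular equation $f=0$. The states of $\cH_M$ are the pairs $(y,s)\in M\times V$ with $df_y(\hat s)=0$ and $d^2f_y(\hat s,\hat s)\ne0$. They form a manifold of dimension $2m-1$, which is nonempty unless $M$ is locally a hyperplane. The dynamics are
\[
\dot s=u,\qquad\dot y=\ell_u\hat s,\qquad \ell_u\triangleq-\frac{df_y(u)}{d^2f_y(\hat s,\hat s)} .
\]
Thus a point moves on $M$, and the input is the rate of change of its direction of motion, read in an affine chart. The parabolic cylinder $y_m=y_0^2/2$ gives \eqref{chained}. The unit sphere gives the parallel transport of the unit vector $y$ along the spherical curve $\hat s/|\hat s|$.

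The kernel of $ds$ consists of the vectors $\delta y$ with $df(\delta y)=d^2f(\hat s,\delta y)=0$. Reduction modulo $\hat s$ identifies it with $\ker\ell\subset V$, and then
\[
Z_{vu}=\ell_uv-\ell_vu .
\]
Hence $\cZ=\ker ds$, the system is bracket generating, and $\ell$ is a divisor of $Z$. Let $U\subset V$ be a subspace containing $v$, with $\ell_v\ne0$. The iterated derivatives of $y$ along the fields $g_a$, $a\in U$, lie in $U+\R\hat s$. So the brackets of these fields lie in $U\cap\ker\ell=Z_v(U)$. Taking $U=\spn(v,u)$ and $U=\spn(v,u,w)$ proves (C1) and (C2).

\paragraph{The systems $\cG_q$.} Let $q$ be a symmetric bilinear form on $\hat V$ with $q(e_0,e_0)=1$. Let $\Lambda^2\hat V$ act on $\hat V$ by $(a\wedge b)\cdot c=q(a,c)b-q(b,c)a$, and on itself by derivations. This makes it a Lie algebra represented on $\hat V$: it is $\mathfrak{so}(q)$ if $q$ is nondegenerate, and the general case follows by continuity. On the corresponding simply connected group, let $\rho(A)$ be the right invariant field defined by $A$, so that $[\rho(A),\rho(B)]=-\rho(A\cdot B)$. For $\gamma$ near the identity, define $s(\gamma)$ by $\gamma e_0\in\R\hat s$. The system $\cG_q$ is
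\[
g_u=\rho(A_u),\qquad A_u\triangleq\phi^{-2}\,\hat s\wedge u,\qquad\phi^2\triangleq q(\hat s,\hat s).
\]
Put $\alpha=-d\log\phi$. Then $u^\perp\triangleq u+\alpha_u\hat s$ is $q$-orthogonal to $\hat s$, and $A_u\cdot\hat s=u^\perp$. Hence $g_us=u$. Writing $\partial_u$ for the derivative in $s$ along $u$, we get
\[
Z_{vu}=\rho(\partial_vA_u-\partial_uA_v-A_v\cdot A_u)=\phi^{-2}\rho(v^\perp\wedge u^\perp),\qquad
\partial_pv^\perp-A_p\cdot v^\perp=\alpha_vp^\perp .
\]
Therefore \eqref{S0} holds. Again the $g_i$ and the $[g_i,g_k]$, $i<k$, form a frame.

\subsection{The classification}

\begin{thm}\label{classif}
Let $n\ge m+2$. System \eqref{sys} satisfies (C1) and (C2) if, and only if, each point of an open dense subset of $X$ has a neighborhood on which the system is one of the following:
\begin{itemize}
\item[(A)] a quotient of some $\cB_\lambda$, in which case $n\le m(m+1)/2$;
\item[(B)] a quotient of some $\cH_M$, in which case $n\le2m-1$;
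\item[(C)] a quotient of some $\cG_q$ on which $\cZ$ has rank $2$, in which case $n=m+2$.
\end{itemize}
\end{thm}

The proof uses Cartan's graph technique, as in the equivalence theory of control systems (cf.\ \cite{Krener}). The determination of $\phi$ in Step 2 is the computation behind Beltrami's theorem on metrics whose geodesics are straight lines.

\begin{proof}
The conditions hold in cases (A) and (B) by Section \ref{models}. In case (C), equation \eqref{S0} for $\cG_q$ gives (C1), and also $[Z_{vu},Z_{vw}]\in\cZ$, which gives (C2). They extend to $X$ by continuity.

Conversely, assume (C1) and (C2). We work where $D_1$ and $\cZ$ have locally constant rank, so that $D_1=TX$ and \eqref{S0} holds. Each point of an open dense subset has a neighborhood on which one of the following occurs:
\begin{itemize}
\item[(i)] $Q$ vanishes identically;
\item[(ii)] $Z$ has a divisor at every point;
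\item[(iii)] at every point, $Q\neq0$ and $Z$ has no divisor.
\end{itemize}
In case (iii), $\cZ$ has rank $2$ by \eqref{dicho} and Lemma \ref{linalg}(c).

We shall use the following remark three times. If fields $\tilde g_u$ satisfy \eqref{S0} and span, with their brackets $\tilde Z_{uv}$, a distribution of constant rank, then this distribution is involutive. Indeed it is invariant by the $\tilde g_u$, hence by their brackets.

First apply it to the fields $(g_u,u)$ on $X\times V$. A leaf projects submersively to $X$, and the alternative (i)--(iii) lifts to it. Replacing $X$ by a leaf, we may assume that there is a map $s:X\to V$, vanishing at the base point, with $g_us=u$. Then $\ker ds=\cZ$.

\emph{Step 1: a compatibility condition.} Let
\[
T(p,v,u)\triangleq g_pQ_{vu}-2\alpha_pQ_{vu}-\alpha_vQ_{pu}-\alpha_uQ_{pv}.
\]
By \eqref{da},
\begin{equation}\label{cotton}
Z_{pu}\alpha_v=T(p,u,v)-T(u,p,v).
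\end{equation}
Fix $v$ and put $\eta_u=Z_{vu}\alpha_v$. Apply $\ad_{g_v}$ to $[Z_{vu},Z_{vw}]=\br{Q_v}$. By the Jacobi identity, the left side gives $\br{6\alpha_vQ_v-3\eta}$. The right side is given by \eqref{dxi}. We obtain, for all $u,w$,
\begin{equation}\label{xi}
\br{\xi}=0,\qquad\xi\triangleq T(v,v,\cdot)+3\eta=4T(v,v,\cdot)-3T(\cdot,v,v).
\end{equation}

\emph{Step 2: cases (i) and (iii).} We claim that $T=0$. This is clear in case (i). In case (iii), Lemma \ref{linalg} gives $\xi=0$ for generic $v$, hence for all $v$. In particular $T(v,v,v)=0$, whose polarization is $2T(v,v,u)+T(u,v,v)=0$. Together with $\xi_u=0$, this gives $T(u,v,v)=0$, and so $T=0$.

By \eqref{cotton}, $\alpha$ is a function of $s$. It is a closed form because $Q$ is symmetric. Write $\alpha=-d\log\phi$ with $\phi(0)=1$. Then
\[
Q=-\phi^{-1}d^2\phi,\qquad\partial_v^3(\phi^2)=-2\phi^2\,T(v,v,v)=0 .
\]
Thus $\phi=1+\lambda$ in case (i), and $\phi^2=q(\hat s,\hat s)$ for some $q$ in case (iii).

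Let $\tilde X$ be the state space of $\cB_\lambda$ or $\cG_q$ respectively. Both $\tilde X$ and $X$ satisfy \eqref{S0} with the same $\alpha(s)$. So the fields $(\tilde g_u,g_u)$ satisfy \eqref{S0} on the submanifold of $\tilde X\times X$ where the two maps $s$ agree. With their brackets, they span a distribution that projects isomorphically onto $T\tilde X$ and surjectively onto $TX$. A leaf is locally the graph of the required submersion. This gives (A) or (C).

\emph{Step 3: case (ii).} The divisors at a point span a line, and are defined by linear equations with smooth coefficients. So there is locally a smooth divisor $\ell^0$. By \eqref{dxi} and Lemma \ref{linalg}(b), $g_v\ell^0=\ell^0_v\alpha+\theta_v\ell^0$ for some smooth covector $\theta$. On $X\times\R_{>0}\times\hat V$, with coordinates $(x,t,y)$, set $\ell=t\ell^0$ and
\[
\tilde g_p=g_p+(2\alpha_p-\theta_p)\,t\,\partial_t+\ell_p\,\hat s\cdot\partial_y .
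\]
With $u^\perp=u+\alpha_u\hat s$, we have
\[
\tilde g_p\ell=2\alpha_p\ell+\ell_p\alpha,\qquad\tilde g_py=\ell_p\hat s,\qquad\tilde g_pu^\perp=Q_{pu}\hat s+\alpha_up^\perp ,
\]
and therefore
\begin{equation}\label{lift}
\tilde Z_{vu}\ell=\ell_uQ_v-\ell_vQ_u,\qquad\tilde Z_{vu}y=\ell_uv^\perp-\ell_vu^\perp .
\end{equation}
The field $W=[\tilde g_v,\tilde Z_{vu}]-3\alpha_v\tilde Z_{vu}$ projects to zero on $X$. Put $c=\tilde Z_{vu}\ell_v=\ell_uQ_{vv}-\ell_vQ_{uv}$. The above formulas give
\begin{align*}
Wy&=\tilde g_v(\ell_uv^\perp-\ell_vu^\perp)-c\,\hat s-3\alpha_v(\ell_uv^\perp-\ell_vu^\perp)=0,\\
W\ell_v&=\tilde g_vc-6\alpha_vc-3\ell_v\eta_u=\ell_u\xi_v-\ell_v\xi_u .
\end{align*}
For generic $v$, $\xi$ is a multiple of $\ell$ by \eqref{xi} and Lemma \ref{linalg}(b). Hence $\ell^0_v\,Wt=W\ell_v=0$, and $W=0$. By polarization, as in Lemma \ref{structure}, the $\tilde g_u$ satisfy \eqref{S0}.

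By \eqref{lift}, $\ell$ is a divisor of $\tilde Z$. So at a point where $\ell_v\neq0$, all the brackets $\tilde Z_{pw}$ are combinations of the $\tilde Z_{vu}$ with $u\in\ker\ell$. The $y$-components of the latter are $-\ell_vu^\perp$, and $u\mapsto u^\perp$ is injective. Thus the $\tilde g_u$ and their brackets span an involutive distribution of rank $2m-1$.

Let $N$ be a small piece of a leaf. It projects submersively to $X$. On $N$, the map $(y,s)$ is an immersion, and the image of $dy$ is $\R\hat s\oplus\ker\ell$, of dimension $m$. So $M=y(N)$ is a hypersurface, with an equation $f=0$. We have $df_y(\hat s)=0$ on $N$, and the restriction of $df_y$ to $V$ is a nonzero multiple of $\ell$. Differentiating $df_y(\hat s)=0$ along $\tilde g_u$ gives
\[
df_y(u)+\ell_u\,d^2f_y(\hat s,\hat s)=0 .
\]
Hence $d^2f_y(\hat s,\hat s)\ne0$, and $(y,s)$ identifies $N$ with an open part of $\cH_M$. This gives (B).
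\end{proof}

{\bf Remark:} Family (C) cannot be omitted. For $m=4$ and $q$ positive definite, $\cG_q$ descends to the twistor space $SO(5)/U(2)$, where $\cZ$ has rank $2$. Here $Q\neq0$, which excludes (A). The components of $Z$ are nondegenerate $2$-forms on $\R^4$, so $Z$ has no divisor, which excludes (B).

\subsection{Systems with at least $2m$ states and with $2m-1$ states}\label{threshold}

\begin{prop}\label{moduli}
Let $m\ge3$.
\begin{enumerate}
\item If $n\ge2m$ and \eqref{sys} is P$^2$-flat in every input basis, then near each point of an open dense set it is a quotient of some $\cB_\lambda$. Its germ there is determined, up to diffeomorphism, by $\lambda$ and a linear subspace of $V\times\Lambda^2V$.
\item Every $\cH_M$ is P$^2$-flat in every input basis. If $\cH_M$ and $\cH_{M'}$ are locally equivalent by a diffeomorphism and a constant linear change of the inputs, then the corresponding germs of $M$ and $M'$ are affinely equivalent.
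\end{enumerate}
\end{prop}

\begin{proof}
The first assertion of each item follows from Theorems \ref{criterion} and \ref{classif}.

1. The submersion $\pi$ of Step 2 may be chosen to send the origin to the given point. The distribution $\ker d\pi$ is invariant by the flows of $\cB_\lambda$. By controllability, its value at the origin determines it.

2. A linear change of the inputs replaces $M'$ by a linear image of it. So we may assume that the two systems have the same fields $g_u$. Then $s'=s+a$ with $a$ constant. Also $\ell'=c\ell$ for some function $c$, since both are divisors. Apply $[g_v,Z_{vu}]=3\alpha_vZ_{vu}$ to $y$ and reduce modulo $\hat s$ and $v$. This gives $g_v\ell_v=3\alpha_v\ell_v$, and the same holds for $\ell'$. Hence $c$ is constant. Let $L$ be the linear map that fixes $V$ and sends $e_0$ to $e_0+a$. Then $g_u(y'-cLy)=0$ for all $u$, so $y'-cLy$ is constant.
\end{proof}

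\begin{proof}[Proof of Theorem \ref{36}]
Here $n=2m=m(m+1)/2$, so the submersion in item 1 is a local diffeomorphism. A linear change brings $\lambda$ to $0$ or to $s_1$, which gives \eqref{two}. The converse follows from Section \ref{models} and Theorem \ref{criterion}. The brackets of length three vanish for $\varepsilon=0$ but not for $\varepsilon=1$.
\end{proof}

The order given in Theorem \ref{criterion} is not minimal in general. For two classes of models we can list all the linearizing orders.

\begin{prop}\label{orders}
Let $e$ be an input basis and let $0=j_1\le\dots\le j_m$, with $m\ge2$.
\begin{enumerate}
\item At a state where $\ell(e_1)\ne0$, the order $\bj$ linearizes $\cH_M$ if, and only if, $j_2\ge2m-3$.
\item The order $\bj$ linearizes $\cB_0$ if, and only if, $j_{i+1}-j_i\ge2(m-i)-1$ for all $i<m$. The minimal order is thus $j_i=(m-1)^2-(m-i)^2$.
\end{enumerate}
\end{prop}

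\begin{proof}
Let $v=e_1$. In both systems $\cZ\cap D_0=0$ and $\ker Z_v=\R v$. By the description of the brackets in Section \ref{models},
\[
F_k\triangleq\{g_v,\dots,\nabla^kg_v\}=\{g_v,Z_{vu},\dots,Z_{vu^{(k-1)}}\}.
\]
For generic inputs this distribution is involutive. It does not depend on the $u_1^{(r)}$, and it equals $S\triangleq\{g_v\}+Z_v(V)$ when $k\ge m-1$.

Suppose that $\bj$ linearizes. By (L1), $Z_{ve_2}\in E_{j_2}\subset F_{j_2}+D_0$. Hence $e_2\in\spn(v,u,\dots,u^{(j_2-1)})$ on an open set, which forces $j_2\ge m-1$. This is the required bound if $m=2$. If $m\ge3$, it gives $E_{m-2}=F_{m-2}$. At generic points this distribution is not invariant by $\partial/\partial u_2^{(m-3)}$. By (L2), $j_2>(m-3)+(m-2)+1$, that is, $j_2\ge2m-3$.

Conversely, let $j_2\ge2m-3$. For $k\le m-2$, $E_k=F_k$ involves only the $u_a^{(r)}$ with $a\ge2$ and $r<k$, so (L1) and (L2) hold. For $k\ge m-1$ we have $E_k\supset S$, and the remaining conditions concern the quotient by $S$ with the order $(j_2,\dots,j_m)$. For $\cH_M$ this quotient is $\dot s_i=u_i$, $i\ge2$, and they always hold. For $\cB_0$ it is $\cB_0$ with $m-1$ inputs, and we conclude by induction.
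\end{proof}

\section{Conclusions}\label{concl}

For smooth bracket generating driftless systems with $m$ independent inputs and $n\ge m+2$ states, flatness by pure prolongation survives all constant mixings of the inputs or almost none of them. Two bracket identities separate these cases, and we have solved them near generic points. From $2m$ states on, every solution comes from Brockett's integrator or from its projective transform. With $2m-1$ states, every non planar hypersurface of $\R^{m+1}$ gives a solution.

We have not studied singular points. The same question for systems with drift also remains open.

\section{Appendix: Proof of Theorem \ref{criterion}}

The implication $1\Rightarrow2$ is trivial.

\subsection*{Proof that $2\Rightarrow3$}

Conditions (C1) and (C2) are closed. It is therefore enough to show that every nonempty open set $X_0$ on which $D_1$ has constant rank contains a nonempty open set on which they hold.

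There are countably many orders, and $X_0$ has a countable base. So there are an order $\bj$, a nonempty open set $B\subset X_0$, and a non negligible set of bases for each of which (L1)--(L3) hold on the product of $B$ with some open set of input values. Permuting the basis vectors, we assume $0=j_1\le\dots\le j_m$. At a fixed $x\in B$, a polynomial identity in the basis and the $u_i^{(r)}$ that holds for these bases and input values holds identically. We write $v=e_1$.

\paragraph{Step 1: $j_2\ge3$.} The involutive distribution $E_1\subset D_1$ contains $g_v$ and $Z_{vu}$. So $[g_v,Z_{vu}]\in D_1$ identically, and Lemma \ref{structure}(a) applies.

If $j_2=0$, the involutivity of $E_0$ gives $\bar Z_{ve_2}=0$. If $j_2$ is $1$ or $2$, then (L2) gives $Z_{ve_2}=\partial Z_{vu}/\partial u_2\in E_1\subset D_0+\{Z_{vu}\}$. In both cases $\bar Z_{ve_2}\wedge\bar Z_{vu}=0$ identically, contrary to Lemma \ref{linalg}(a). Hence $j_2\geq3$ and, with $w=\dot u$,
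\[
E_1=\{g_v,Z_{vu}\},\qquad E_2=\{g_v,Z_{vu},Y\},\qquad Y\triangleq Z_{vw}+[g_u,Z_{vu}].
\]
Only the class of $w$ modulo $v$ matters here, and it ranges over an open set. By (L1), Lemma \ref{structure}(b) applies, and for all $u,v,w$
\begin{equation}\label{E2}
[Z_{vu},Y]\wedge Y\wedge Z_{vu}\wedge g_v=0 .
\end{equation}

\paragraph{Step 2: $\beta=0$.} Suppose not. By \eqref{da}, $g_v\alpha_u-g_u\alpha_v=-2\beta_{vu}$, so there is an open set on which neither $\alpha$ nor $\beta$ vanishes. At each of its points, for generic $u,v,w$, the vectors $g_u,g_v,g_w,Z_{vu},Z_{vw}$ are independent and $\alpha_v\beta_{vu}\beta_{vw}\neq0$.

Let $K=[Z_{vu},Z_{vw}]$. By \eqref{S}, $[g_u,Z_{vu}]=3\alpha_uZ_{vu}+3\beta_{vu}g_u$. Using the last formula of \eqref{da}, we can write \eqref{E2} modulo $E_1$ as
\[
(K-27\beta_{vu}^2\,g_u)\wedge(Z_{vw}+3\beta_{vu}g_u)=0 .
\]
The terms of degree two and of degree one in $w$ show that, modulo $E_1$, the vector $K+9\beta_{vu}Z_{vw}$ is a multiple of both $Z_{vw}$ and $g_u$. So it lies in $\{g_v,Z_{vu}\}$. Exchanging $u$ and $w$, we also get $K-9\beta_{vw}Z_{vu}\in\{g_v,Z_{vw}\}$. Hence $K\equiv9\br{\beta_v}$, and by \eqref{ZZ}
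\begin{equation}\label{N}
\br{Q_v-5\beta_v}\equiv\alpha_vR .
\end{equation}
The right side is nonzero modulo $g_v$, and zero modulo $D_0$. By Lemma \ref{linalg}(b), $Q_v-5\beta_v$ is a divisor of $\bar Z$ for generic $v$. Thus $Q_v-5\beta_v=\mu_v\ell$ for nonzero covectors $\mu$ and $\ell$.

By continuity \eqref{N} holds for all $v\ne0$. A generic $v\in\ker\mu$ has $\beta_v\neq0$, since $\ker\beta$ has codimension at least $2$. For such a $v$ and suitable $u,w$ we have $R\not\equiv0$, so $\alpha_v=0$. Hence $\mu$ is proportional to $\alpha$. Rescaling $\ell$, we obtain
\begin{equation}\label{ell}
Q_v-5\beta_v=\alpha_v\ell,\qquad\br\ell\equiv R,\qquad\alpha_v\ell_u-\alpha_u\ell_v=-10\beta_{vu},
\end{equation}
where the third formula is the skew part of the first. The first also shows that $\ell$ is smooth.

Apply $\ad_{g_v}$ to $\br\ell\equiv R$, and put $\kappa=\alpha+\ell$. By \eqref{dxi} we get $\br{g_v\ell-\ell_v\kappa+\beta_v}\equiv0$. For generic $v$, the covector in this bracket is a multiple of $\ell$, by Lemma \ref{linalg}(b) applied to $\bar Z$. Since $\br\ell\equiv R\not\equiv0$, it is zero. With \eqref{da} and \eqref{ell}, this gives
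\[
g_v\ell=\ell_v\kappa-\beta_v,\qquad g_v\alpha=\alpha_v\kappa+4\beta_v .
\]
Now differentiate the third formula of \eqref{ell} along $g_v$. We find
\[
-10\kappa_v\beta_{vu}-(\alpha_v+4\ell_v)\beta_{vu}=-30\alpha_v\beta_{vu},
\]
that is, $14\ell=19\alpha$. But then \eqref{ell} gives $\beta=0$, a contradiction. So (C1) holds on $B$.

\paragraph{Step 3: condition (C2).} Let $\Omega=Z_{vu}\wedge Z_{vw}\wedge Z_{uw}$. By \eqref{ZZ}, equation \eqref{E2} now reads $Q_{vv}\,\Omega\wedge g_v=0$. At a point where $Q\ne0$ we get $\Omega\wedge g_v=0$ identically, and by symmetry $\Omega\wedge g_u=\Omega\wedge g_w=0$. If $\Omega$ were nonzero for generic $u,v,w$, its three factors would span $\{g_u,g_v,g_w\}$, contrary to $\bar Z\neq0$. This proves \eqref{dicho}, hence (C2).

\subsection*{Proof that $3\Rightarrow1$}

We take the chains of integrators so long that the inputs can be treated one after the other. Long chains play a similar role in \cite{ST,CKV}. We work on the open dense set where $D_1$ and $\cZ$ have locally constant rank. For $v\in V$, let $F_l(v)=\{g_v,\nabla g_v,\dots,\nabla^lg_v\}$, all the $u^{(r)}$ being free parameters.

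\paragraph{Step 1: one input.} We claim that there is an open dense set of values of $(x,u,\dot u)$, stable under the addition of multiples of $v$ to $u$ and $\dot u$, over which, for all $l$:
\begin{itemize}
\item[(P1)] $F_l(v)$ depends on the $u^{(r)}$ only through their classes modulo $v$;
\item[(P2)] $F_l(v)$ contains, pointwise, the brackets of its generators.
\end{itemize}
Near a generic state, either $Q$ vanishes identically, or $Q\neq0$ and $Z_v$ has constant rank. This leaves three cases.

\emph{If $Q=0$,} the system is locally a quotient of $\cB_\lambda$, by Step 2 in the proof of Theorem \ref{classif}. That proof does not use Theorem \ref{criterion}. Both properties pass to quotients, so we check them on $\cB_\lambda$. By \eqref{ZB},
\[
\omega\triangleq\phi^3Z_{vu}=2\,(\phi\,v\wedge u-\lambda_v\,s\wedge u+\lambda_u\,s\wedge v)\cdot\partial_z
\]
depends only on the classes of $s$ and $u$ modulo $v$. On such fields $\nabla$ acts as the total time derivative. So the $\nabla^l\omega$ depend only on the classes of $s,u,\dot u,\dots$, and they commute with each other and with $g_v$. Since $F_l(v)=\{g_v,\omega,\dots,\nabla^{l-1}\omega\}$, the claim follows.

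\emph{If $Z_v$ has rank at most $1$,} we may assume that the rank is $1$, as otherwise $F_l(v)=\{g_v\}$. Where $Z_{vu}\ne0$, the field $\nabla Z_{vu}=Z_{v\dot u}+3\alpha_uZ_{vu}$ is a multiple of $Z_{vu}$. So $F_l(v)=\{g_v,Z_{vu}\}$ for $l\ge1$, and this is involutive by (C1).

\emph{If $Q\neq0$ and $Z_v$ has rank at least $2$,} we work where $Z_{vu}\wedge Z_{v\dot u}\ne0$. Let $U_l=\spn(v,u,\dots,u^{(l-1)})$. Then $Z_{ab}\in Z_v(U_l)$ for all $a,b\in U_l$. This is trivial for $l\le1$. For $l\ge2$ it follows from \eqref{dicho}, because $Z_{va}\wedge Z_{vb}\neq0$ for generic $a,b\in U_l$. By \eqref{S0}, every bracket of length at least two of the fields $g_a$, $a\in U_l$, then lies in $Z_v(U_l)$. Now $\nabla^lg_v$ is the sum of $-Z_{vu^{(l-1)}}$ and of such brackets with arguments in $U_{l-1}$. By induction $F_l(v)=\{g_v\}+Z_v(U_l)$, and the claim follows.

\paragraph{Step 2: all the inputs.} Fix a basis $e$. In the Lie algebra generated by the $g_u$, consider the ideal generated by $g_{e_1},\dots,g_{e_i}$, and let $S_i$ be the distribution it spans. Near generic states the $S_i$ have constant rank, are involutive, and are invariant by the $g_u$. Moreover $S_0=0$ and $S_m=TX$. Put
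\[
E_{i,l}\triangleq S_{i-1}+F_l(e_i)\subset S_i .
\]
The field $\nabla^lg_{e_i}$ is a polynomial in the $u_a^{(r)}$ with $r<l$. The coefficient of a monomial containing $u_a^{(r)}$ lies in the ideal generated by $g_{e_a}$. So, modulo $S_{i-1}$, these fields and their brackets do not depend on the $u_a^{(r)}$ with $a<i$. By Step 1, $E_{i,l}$ therefore depends only on $x$ and on the $u_a^{(r)}$ with $a>i$ and $r<l$, and it contains the brackets of its generators. This holds under an open dense condition on $x$ and on the $u_a^{(r)}$ with $a>i$ and $r<n$. We strengthen this condition so that $E_{i,0},\dots,E_{i,n}$ have locally constant rank.

For some $l<n$ we have $E_{i,l}=E_{i,l+1}$. This distribution is invariant by $\nabla$, and by the $\partial/\partial u_a^{(r)}$ with $r\ge l$. The operator identities
\[
\Big[\frac{\partial}{\partial u_a^{(r+1)}},\nabla\Big]=\frac{\partial}{\partial u_a^{(r)}},\qquad\Big[\frac{\partial}{\partial u_a^{(0)}},\nabla\Big]=\ad_{g_{e_a}}
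\]
show, by descending induction on $r$, that it is invariant by all the $g_{e_a}$. It contains $S_{i-1}$ and $g_{e_i}$, so it equals $S_i$. Thus $E_{i,l}=S_i$ for all $l\ge n-1$.

Take $j_i=2n(i-1)$. The open dense conditions above involve only $x$ and the $u_a^{(r)}$ with $a\geq2$ and $r<n$, which are coordinates of the prolonged system. We have $E_k=E_{i,k-j_i}$, where $i$ is the largest index with $j_i\le k$. This gives (L1) and (L3). Finally, with $l=k-j_i$, the distribution $E_k$ can depend on $u_a^{(r)}$ only if $a>i$ and $r<l<n$. In that case
\[
r+k+1\le j_i+2l<j_a ,
\]
which gives (L2). Theorem \ref{levine} concludes the proof. \qed

\end{document}
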